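\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\SetKwInput{KwData}{Input}
\SetKwInput{KwResult}{Output}

\title{Polynomial Score Correction for Minimax Robust Learning\\ in Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider parameter estimation in a generalized linear model with an unknown sub-Gaussian design, when an adversary replaces an $\eps$ fraction of the data. Earlier guarantees exceed the minimax error $\Theta(\eps)$ by factors that diverge as $\eps\to0$. We remove these factors with a convex program and identify the cost of doing so. Under label corruptions, we obtain error $O(\eps\sqrt{\log(1/\eps)}/k)$ in time $(d^k/\eps)^{O(1)}$ for every $k\le\sqrt{\log(1/\eps)}$. Under label and covariate corruptions, we obtain error $O(\eps)$ in time $d^{O(\log(1/\eps)/\log\log(1/\eps))}\eps^{-O(1)}$, without knowing the covariance. Statistical query lower bounds match both exponents up to constant factors. The results cover Gaussian, Poisson and Binomial regression, and all other non-degenerate canonical models.
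\end{abstract}

\section{Introduction}

In a generalized linear model (GLM), the label $y$ of a covariate $x\in\R^d$ is drawn from an exponential family with natural parameter $\beta^{*\top}x$. A few bad observations can ruin the maximum likelihood estimator. One therefore asks how well $\beta^*$ can be estimated after an adversary has seen the sample and replaced an $\eps$ fraction of the labels, or of the whole data points. Throughout, we write
\[
L=\sqrt{\log(1/\eps)}.
\]

Awasthi, Das, Kong and Sen~\cite{ADKS22} analyzed the iterative trimmed maximum likelihood estimator for this problem. Their bounds, listed in Table~\ref{tab}, exceed the minimax lower bound by a factor of at least $\log(1/\eps)$, and by a super-polylogarithmic factor for Poisson regression. For Gaussian regression, Pensia, Jog and Loh~\cite{PJL20} obtain the smaller error $O(\sigma\eps L)$. Against this adversary and with an unknown sub-Gaussian design, we know of no algorithm short of exponential search that attains the minimax rate in any of these models.

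We give a single estimator that does. It replaces the likelihood by a bounded score, and then finds the smallest correction that makes the scores uncorrelated with all polynomials of degree at most $k$ in the covariates. Below, $m$ is the information scale of a label: $m=\sigma^{-2}$ for Gaussian regression, $m$ is the number of trials for Binomial regression, and $m=1$ for Poisson regression or any other fixed GLM. As in~\cite{ADKS22}, $\|\beta^*\|$ is bounded by a constant.

\begin{theorem}[Informal Theorem]\label{inf:label}
Suppose that the design is sub-Gaussian and an $\eps$ fraction of the labels is corrupted. For every integer $1\le k\le L$, there is an estimator that uses $O(d)^k/\eps^2$ samples, runs in time polynomial in its input size and $m$, and with high probability has error
\[
O\Big(\frac{\eps}{\sqrt m}\cdot\frac{\sqrt{\log(1/\eps)}}{k}\Big).
\]
For $k=\lfloor L\rfloor$ this is the minimax rate $\Theta(\eps/\sqrt m)$. For every $k$ in this range, a statistical query algorithm that improves the bound by a large constant factor needs exponentially many queries or tolerance $d^{-\Omega(k)}$.
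\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Model & \cite{ADKS22} & This paper, degree $k$ & This paper, $k=\lfloor L\rfloor$\\
\midrule
Gaussian & $\sigma\eps L^2$ & $\sigma\eps L/k$ & $\sigma\eps$\\
Poisson & $\eps e^{\Theta(L)}$ & $\eps L/k$ & $\eps$\\
Binomial & $\eps L\sqrt{\log(m/\eps)/m}$ & $\eps L/(k\sqrt m)$ & $\eps/\sqrt m$\\
Other GLMs & $\eps L^2$ (a restricted class) & $\eps L/k$ & $\eps$\\
\bottomrule
\end{tabular}
\caption{Error under label corruption, up to constants.}\label{tab}
\end{table}

The case $k=1$ uses the same number of samples as~\cite{ADKS22} and improves all four of their bounds. For Gaussian regression it recovers the rate of~\cite{PJL20}. Larger degrees go below $\eps L$, down to the minimax rate. A change of estimator is needed: we show that the Gaussian bound of~\cite{ADKS22} is tight for their algorithm.

When covariates can also be corrupted, the gradual trade-off is replaced by a threshold.

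\begin{theorem}[Informal Theorem]\label{inf:sample}
Suppose that the design is sub-Gaussian and an $\eps$ fraction of the labels and covariates is corrupted. Let $k_\eps=\log(1/\eps)/\log\log(1/\eps)$. The minimax error $O(\eps/\sqrt m)$ is attainable with $d^{O(k_\eps)}\eps^{-O(1)}$ samples, in time polynomial in the input size and $m$, even if the (well-conditioned) covariance is unknown. With known covariance, error $O(\eps L/\sqrt m)$ is attainable in polynomial time from $O(d/\eps^2)$ samples. A statistical query algorithm that improves the latter bound by a large constant factor already needs exponentially many queries or tolerance $d^{-\Omega(k_\eps)}$.
\end{theorem}

The two corruption models thus have the same minimax rate, but reaching it requires very different exponents: $\sqrt{\log(1/\eps)}$ for labels and $\log(1/\eps)/\log\log(1/\eps)$ for samples. Our hardness results concern the statistical query (SQ) model only. They match the algorithms under the usual convention that tolerance $\tau$ stands for $\tau^{-2}$ samples.

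\medskip\noindent\textbf{Outline of the paper.} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:label} gives the algorithm, theorems and a proof sketch for label corruption. Section~\ref{sec:sample} treats sample corruption. Complete proofs are in the Appendix.

\section{Related Work}\label{sec:related}

For Gaussian regression under Huber contamination, regression depth attains error $O(\sigma\eps)$ but is not known to be efficiently computable~\cite{Gao20}. Against the replacement adversary, polynomial-time algorithms attain $O(\sigma\eps L^2)$~\cite{DKS19} and $O(\sigma\eps L)$~\cite{PJL20}. Efficient $O(\sigma\eps)$ guarantees are known for Gaussian covariates and weaker adversaries. The algorithm of~\cite{DKPP23} handles an adversary who only adds points. In~\cite{DGK26} each label is contaminated with probability $\eps$ regardless of its covariate, and there even $o(\sigma\eps)$ is statistically possible. Neither adversary chooses which points to replace. Unknown covariance is studied in~\cite{DKS19,DHPT24,ABCS26}.

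For Poisson and Binomial regression with sub-Gaussian design, the bounds of~\cite{ADKS22} are the best that we know. Recent work on single-index models~\cite{DCB26} allows non-monotone links and heavy-tailed noise, with error $O(\sigma\sqrt\eps)$. Bounded, conditionally unbiased scores for GLMs are classical~\cite{KSC89}, as is the one-step improvement of a pilot estimate~\cite{Bic75}. Our score is a centered probability integral transform; see~\cite{VY26} for a related estimator.

The closest precedent for our trade-off is due to Diakonikolas, Kane and Stewart~\cite{DKS17}. For the mean of $N(\mu,I)$, they obtain error $O(\eps)$ in time $O_\eps(d^{O(L)})$ and prove an SQ lower bound with exponent $\Omega(L^{1/2})$. We take from that work the ideas that moments of order $L$ can remove the factor $L$, that a polynomial imitating a sinusoid is a good test function, and that moment matching along a hidden direction gives SQ hardness. The last idea was adapted to regression in~\cite{DKS19}. The algorithm of~\cite{DKS17} compares the data with known Gaussian moments. Here the higher moments of the design are unknown, and this is the source of the threshold in Theorem~\ref{inf:sample}.

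Low-degree polynomials are also used for outlier removal in~\cite{DKS18,KSTV25}, and robust moment conditions are studied in~\cite{RS21}. Filtering covariates before a label-robust regression was proposed in~\cite{PJL20}. Our filters are the convex program of~\cite{DKK19} and its sum-of-squares analogue. The latter relies on the certifiability theorem of Diakonikolas, Hopkins, Pensia and Tiegel~\cite{DHPT24}.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[Generalized linear model]
Let $Q_\theta(dy)=\exp(y\theta-b(\theta))\,\pi(dy)$, $\theta\in\R$, be a known family of probability measures on $\R$, with expectations $\E_\theta$. Its mean is $b'(\theta)$ and its variance is $b''(\theta)$. In the associated GLM, $y\mid x\sim Q_{\beta^{*\top}x}$. A bound $R\ge\|\beta^*\|$ is given.
\end{definition}

\begin{definition}[Sub-Gaussian design]
The covariates are i.i.d.\ from an unknown law with $\Sigma=\E xx^\top\succeq I$ and $\E\exp((v^\top x)^2/K^2)\le2$ for all unit $v$, where $K\ge1$ is given.
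\end{definition}

This includes the designs of~\cite{ADKS22}, with $K$ an absolute constant. We do not require $\E x=0$. Expanding the exponential gives $\E(v^\top x)^{2j}\le j!K^{2j}$ for $j\ge1$.

\begin{definition}[Regularity]
Let $B=2K^2R$, $m>0$ and $\kappa\ge1$. The GLM is \emph{$(m,\kappa)$-regular} if $m/\kappa\le b''(\theta)\le\kappa m$ whenever $|\theta|\le B+m^{-1/2}$.
\end{definition}

The condition concerns a bounded window only, and it holds in the following cases.
\begin{itemize}
\item \textbf{Gaussian regression}, with label $y/\sigma^2$: $m=\sigma^{-2}$ and $\kappa=1$, for every $R$.
\item \textbf{Poisson regression}: $m=1$ and $\kappa=e^{B+1}$.
\item \textbf{Binomial regression} with $m$ trials: $\kappa=4e^{B+1}$.
\item \textbf{Any GLM} in which $\pi$ is not a point mass: $m=1$ and some finite $\kappa$, because $b''$ is positive and continuous. If $b''$ lies between two positive constants, as in the general class of~\cite{ADKS22}, then $\kappa$ does not depend on $R$.
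\end{itemize}

\begin{definition}[Corruption model]
The adversary sees $n$ i.i.d.\ clean points $(x_i,y_i)$. It outputs points $(\tilde x_i,\tilde y_i)$ that equal the clean ones outside a set $E$ of at most $\eps n$ indices. This is the \emph{sample corruption model}. In the \emph{label corruption model}, $\tilde x_i=x_i$ for all $i$.
\end{definition}

\begin{definition}[Statistical queries]
An SQ algorithm with tolerance $\tau$ accesses a law $A$ of $(x,y)$ by adaptively choosing functions $\varphi$ with $|\varphi|\le1$. For each it receives an arbitrary number within $\tau$ of $\E_A\varphi$. We call $A$ a \emph{sample corruption} of the clean law if their total variation distance is at most $\eps/2$. We call it a \emph{label corruption} if, in addition, their $x$-marginals agree.
\end{definition}

By coupling and a Chernoff bound, the corresponding adversary can turn $n$ clean points into $n$ i.i.d.\ draws from $A$, except with probability $e^{-\eps n/6}$.

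\medskip\noindent\textbf{Conventions.} Every GLM below is $(m,\kappa)$-regular. Positive constants $c,C$ depend only on $K$ and $\kappa$, and may change from line to line. We assume $\eps\le\eps_0(K,\kappa)$ and $\delta\le1/3$, and put $d_\delta=d+\log(1/\delta)$. The substitution $(y,\beta^*,R)\mapsto(y/\sqrt m,\sqrt m\beta^*,\sqrt mR)$ makes the model $(1,\kappa)$-regular. \emph{All algorithms, lemmas and proofs use this normalization}, so their errors are to be divided by $\sqrt m$.

We write $Pf=\E f(x,y)$, $P_nf=\frac1n\sum_if(x_i,y_i)$ and $P_wf=\frac1n\sum_iw_if(\tilde x_i,\tilde y_i)$. A vector in $\R^n$ is treated as a function on the observed points. Weights $w\in[0,1]^n$ are \emph{admissible} if
\[
\textstyle\sum_i(1-w_i)\le\eps n\qquad\text{and}\qquad P_w[xx^\top]\preceq2K^2I.
\]
Let $\mathcal P_k$ be the polynomials on $\R^d$ of degree at most $k$, let $T_j$ be the $j$th Chebyshev polynomial, and let $\clip(t)=\max(-1,\min(t,1))$.

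\section{Label Corruption}\label{sec:label}

\subsection{Algorithm}

\begin{definition}[Rank score]
With $Y,Y'$ independent draws from $Q_\theta$, define
\[
\psi(y,\theta)=\E\sign(y-Y),\qquad \gamma(\theta)=\tfrac12\E|Y-Y'|,\qquad h(\theta',\theta)=\E_{\theta'}\psi(y,\theta).
\]
\end{definition}

The score $\psi$ is bounded by $1$. Its mean $h(\theta',\theta)$ vanishes at $\theta'=\theta$ and has slope $\gamma(\theta)$ there. We count arithmetic operations and evaluations of the known functions $\psi$ and $\gamma$ at unit cost.

\begin{algorithm}[h]
\caption{Polynomial score correction}\label{alg:label}
\KwData{Points $(\tilde x_i,\tilde y_i)$, weights $w$ (by default all $1$), $\eps$, $k$, $K$, $R$}
\KwResult{$\hat\beta$}
Start from $\beta=0$. Repeat $\lceil R^2/\eps^4\rceil$ times: replace $\beta$ by the projection of $\beta+\eps^2P_w[\psi(y,\beta^\top x)x]$ onto the ball of radius $R$. Call the result $\beta_0$\;
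\lIf{$k\le2$}{return $\beta_0$}
Let $W(x)=\mathbf 1\{|\beta_0^\top x|\le B\}$ and $s_\Delta(x,y)=W(x)\big(\psi(y,\beta_0^\top x)-\gamma(\beta_0^\top x)\Delta^\top x\big)$\;
Over $\Delta\in\R^d$ and $g\in\R^n$, minimize $P_w|g|+\eps(P_wg^2)^{1/2}$ to additive accuracy $\eps$, subject to $P_w[(s_\Delta-g)q]=0$ for every monomial $q\in\mathcal P_k$. Call the solution $(\hat\Delta,\hat g)$\;
Return $\beta_0+\hat\Delta$\;
\end{algorithm}

Line 4 is a second-order cone program with $n+d$ variables and $\binom{d+k}{k}$ linear constraints. At the sample sizes below, the algorithm therefore runs in time polynomial in $n$ and $\sqrt mR$.

\begin{theorem}[Generalized linear models with label corruption]\label{thm:label}
Let $1\le k\le L$ be an integer and let $n\ge Cd_\delta^{\,k}/\eps^2$. In the label corruption model with sub-Gaussian design, with probability at least $1-\delta$, Algorithm~\ref{alg:label} returns $\hat\beta$ with
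\[
\|\hat\beta-\beta^*\|\le\frac{C\eps\sqrt{\log(1/\eps)}}{k\sqrt m}.
\]
\end{theorem}

The matching lower bound holds for each GLM separately.

\begin{theorem}[Lower bounds with label corruption]\label{thm:label-lb}
Let $\sqrt mR\ge1$ and $x\sim N(0,I)$.
\begin{enumerate}
\item[(a)] For any $n\ge12/\eps$, no estimator guarantees error below $c\eps/\sqrt m$ with probability $2/3$ in the label corruption model.
\item[(b)] Let $1\le k\le L$ be an integer and let $d\ge d_0(\eps,\kappa)$. No SQ algorithm with at most $2^{d^{1/3}}$ queries of tolerance $d^{-k/8}$ has error below $c\eps L/(k\sqrt m)$ with probability $2/3$ for every $\beta^*$ and every label corruption.
\end{enumerate}
\end{theorem}

\begin{propo}[The trimmed estimator loses a logarithm]\label{prop:trim}
There is a Gaussian regression instance with $d=\sigma=\Sigma=1$, $K=2$ and label corruption on which Algorithm~1 of~\cite{ADKS22}, with the parameters prescribed there, has error at least $\eps\log(1/\eps)/25$ with probability tending to one as $n\to\infty$.
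\end{propo}

\subsection{Proof Sketch}

\textbf{A bounded score gives a good pilot.} Changing the label of $x$ moves the estimating equation in direction $v$ by at most $2|v^\top x|/n$. The adversary does best by attacking points with $|v^\top x|\approx L$, which gives error $\eps L$. This is small enough for the score to be linearized around $\beta_0$.

\textbf{A bounded test function would remove the factor $L$.} If we correlated the scores with $\sin(\omega v^\top x)$ instead of $v^\top x$, the signal would be of order $\omega\|\hat\beta-\beta^*\|$ and the corruption of order $\eps$. However, searching over $v$ is not a convex problem.

\textbf{The program uses all almost bounded polynomials at once.} By duality, line 4 minimizes the largest correlation of the scores with a member of the convex set
\begin{equation}\label{eq:T}
\mathcal T=\big\{q\in\mathcal P_k:\ P_w(|q|-1)_+^2\le\eps^2\big\}.
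\end{equation}
This set depends only on the observed covariates. Its members may be huge elsewhere, but on the observed points each $q$ can be replaced by $\clip(q)$ at a cost of $O(\eps)$. Clipped polynomials obey a uniform law of large numbers under every design, so the true parameter passes all the tests. In the other direction, $\mathcal T$ contains $T_k(v^\top x/r)$ for $r\approx L$. For odd $k$ this polynomial behaves like a sinusoid of frequency $\omega=k/r$, which gives error $\eps/\omega\approx\eps L/k$.

\subsection{Proof of Theorem~\ref{thm:label}}

Let $\mathcal F_k$ consist of all products of at most four functions of the forms
\[
\psi(y,\beta^\top x),\quad h(\beta^{*\top}x,\beta^\top x),\quad\mathbf 1\{\beta^\top x\ge a\},\quad\clip(q(x))\qquad(\beta\in\R^d,\ a\in\R,\ q\in\mathcal P_k),
\]
where the parameters may differ between factors. All our upper bounds use the following event, which depends on the clean sample only.

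\begin{lemma}[Good event]\label{lem:good}
If $n\ge C(\binom{d+k}{k}+\log(1/\delta))/\eps^2$, then the following event $\mathcal E_k$ has probability at least $1-\delta$, for a constant $C_1$:
\begin{enumerate}
\item[(E1)] $|P_nf-Pf|\le\eps$ for all $f\in\mathcal F_k$;
\item[(E2)] $\sum_{i\in I}(v^\top x_i)^2\le C_1(\ell\log(en/\ell)+d_\delta)$ for all unit $v$, all $1\le\ell\le n$ and all $|I|=\ell$;
\item[(E3)] $\|P_n[xx^\top]-\Sigma\|\le\eps$.
\end{enumerate}
\end{lemma}

The next two lemmas hold in both corruption models.

\begin{lemma}[The pilot is close to $\beta^*$]\label{lem:pilot}
Suppose that $\mathcal E_k$ holds and $w$ is admissible. Let $\Lambda=\|\frac1n\sum_{i\in E}w_i\tilde x_i\tilde x_i^\top\|$. Then $\|\beta_0-\beta^*\|\le C(\eps L+\sqrt{\eps\Lambda})$. In particular, $\|\beta_0-\beta^*\|\le C\sqrt\eps$.
\end{lemma}

\begin{lemma}[An almost bounded Chebyshev polynomial controls the error]\label{lem:refine}
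There is a constant $\omega_0\in(0,1]$ with the following property. Suppose that $k\ge3$, $\mathcal E_k$ holds and $w$ is admissible. Let $j\le k$ be odd and let $\omega=j/r\in[\eps^{1/4},\omega_0]$. If $T_j(v^\top x/r)\in\mathcal T$ for all unit $v$, then $\|\hat\beta-\beta^*\|\le C\eps/\omega$.
\end{lemma}

\begin{lemma}[Chebyshev polynomials on clean covariates]\label{lem:cheb}
Suppose that (E2) holds, $3\le j\le L$, $r\ge\sqrt{32C_1}\,L$ and $n\ge4d_\delta^{\,j}/\eps^2$. Then $P_n(|T_j(v^\top x/r)|-1)_+^2\le\eps^2$ for all unit $v$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:label}]
Since $\binom{d+k}{k}\le(d+1)^k\le d_\delta^{\,k}$, the event $\mathcal E_k$ has probability at least $1-\delta$. On this event, unit weights are admissible by (E3), and $\Lambda\le C\eps L^2$ by (E2). Lemma~\ref{lem:pilot} settles the case $k\le2$. For $k\ge3$, let $j\ge k/2$ be the largest odd integer not exceeding $k$, and let $r=L\max(\sqrt{32C_1},1/\omega_0)$. Then $j/r\in[\eps^{1/4},\omega_0]$. Lemmas~\ref{lem:cheb} and~\ref{lem:refine} give error at most $C\eps r/j\le C\eps L/k$.
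\end{proof}

\section{Result for Sample Corruption Model}\label{sec:sample}

Corrupted covariates may lie where the Chebyshev polynomials are large, so we first downweight them. This also downweights clean points chosen in a data-dependent way, and the clean points that the adversary replaced are never seen. Lemma~\ref{lem:refine} is unaffected by either loss, because it asks for almost boundedness only on the weighted observed points.

\subsection{Algorithm}

Let $k^*$ be the least odd positive integer with $(k^*)^{k^*}\ge\eps^{-2}$. Thus $k^*=(2+o(1))\log(1/\eps)/\log\log(1/\eps)$. Let $C_0$ be the absolute constant in Fact~\ref{fact:sos}.

\begin{algorithm}[h]
\caption{Polynomial score correction in the sample corruption model}\label{alg:sample}
\KwData{Points $(\tilde x_i,\tilde y_i)$, $\eps$, $k\in\{1,k^*\}$, $K$, $R$}
\KwResult{$\hat\beta$}
Let $\mathcal W$ be the set of admissible weights\;
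\lIf{$k=1$}{find $w\in\mathcal W$ with $P_w[xx^\top]\preceq(1+2\eps)I$}
\lIf{$k=k^*$}{find $w\in\mathcal W$ such that $(3C_0K^2k)^k\|v\|^{2k}-P_w(v^\top x)^{2k}$ is a sum of squares of polynomials in $v$}
Return the output of Algorithm~\ref{alg:label} with weights $w$ and degree $k$\;
\end{algorithm}

Both searches are semidefinite programs of size polynomial in $n$ and $d^k$. The proof shows that their semidefinite constraints can be met with slack, so approximate solvers suffice.

\begin{theorem}[Generalized linear models with sample corruption]\label{thm:sample}
In the sample corruption model with sub-Gaussian design, Algorithm~\ref{alg:sample} has the following guarantees, in time polynomial in $n$ and $\sqrt mR$.
\begin{enumerate}
\item[(a)] If $k=k^*$ and $n\ge d^{2k^*}/\eps^5$, then $\|\hat\beta-\beta^*\|\le C\eps/\sqrt m$ with probability at least $0.99$. The matrix $\Sigma$ need not be known.
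\item[(b)] If $k=1$, $\Sigma=I$ and $n\ge Cd_\delta/\eps^2$, then $\|\hat\beta-\beta^*\|\le C\eps L/\sqrt m$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Lower bound with sample corruption]\label{thm:sample-lb}
Let $\sqrt mR\ge1$, $K\ge3$, $d\ge d_0(\eps,\kappa)$ and
\[
k=\Big\lfloor\frac{\log(1/\eps)}{20\log\log(1/\eps)}\Big\rfloor.
\]
No SQ algorithm with at most $2^{d^{1/3}}$ queries of tolerance $d^{-k/8}$ has error below $c\eps L/\sqrt m$ with probability $2/3$ for every $\beta^*$, every sub-Gaussian design with mean zero and $\Sigma=I$, and every sample corruption.
\end{theorem}

In the hard instance, outliers at distance at most about $L$ cancel the signal. A much smaller mass at distance $L^{O(1)}$ makes their higher moments independent of the label. What remains is absorbed by a slight change of the design that keeps it isotropic and sub-Gaussian.

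\section{Conclusion}

Correcting a bounded score against low-degree polynomials attains the minimax error for GLMs with an unknown sub-Gaussian design. In both corruption models, the degree it needs matches an SQ lower bound up to a constant factor. Our constants depend on $\kappa$, and hence on $R$ for Poisson and Binomial regression. We leave open the optimal dependence on a growing $R$, and the sharp constants in the exponents.

\appendix

\section{Label Corruption Proofs}

Lemma~\ref{lem:good} is proved in Appendix~\ref{app:aux}, together with the other auxiliary results. We use two consequences of $\mathcal E_k$. If $w$ is admissible and $|f|\le1$, then $|P_wf-P_nf|\le3\eps$. Hence
\begin{equation}\label{eq:unif}
|P_wf-Pf|\le4\eps\qquad\text{for all }f\in\mathcal F_k.
\end{equation}
This bound is uniform, so it applies to data-dependent $f$ and $w$. Next, (E2) gives
\begin{equation}\label{eq:res}
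\frac1n\sum_{i\in I}(v^\top x_i)^2\le C\eps L^2\qquad\text{for all unit $v$ and all $|I|\le4\eps n$}.
\end{equation}

\subsection{The pilot estimate}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Let $G(\beta)=P_w[\psi(y,\beta^\top x)x]$ and $\bar G(\beta)=P[\psi(y,\beta^\top x)x]$.

\textbf{The update is accurate.} Fix a unit $v$ and put $t=v^\top x$ and $H=KL$. We have $|t-H\clip(t/H)|=(|t|-H)_+$, so~\eqref{eq:unif} gives
\[
|v^\top(G(\beta)-\bar G(\beta))|\le4\eps H+P(|t|-H)_++P_w(|t|-H)_+.
\]
The tail bound $\Pr(|t|\ge a)\le2e^{-a^2/K^2}$ gives $P(|t|-H)_+\le K\eps$ and $\Pr(|t|\ge H)\le2\eps$. By (E1), at most $4\eps n$ clean points have $|t|\ge H$. By~\eqref{eq:res} and Cauchy--Schwarz, they contribute at most $C\eps L$ to the last term. The corrupted points contribute at most $\sqrt{\eps\Lambda}$. Thus
\[
\sup_\beta\|G(\beta)-\bar G(\beta)\|\le\tau:=C(\eps L+\sqrt{\eps\Lambda}).
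\]
Here $\eps\le\tau\le C\sqrt\eps$, because $\Lambda\le2K^2$.

\textbf{The update points towards $\beta^*$.} Let $\|\beta\|\le R$ and $\beta^*-\beta=av$, with $a\ge0$ and $v$ a unit vector. Then
\[
\bar G(\beta)^\top(\beta^*-\beta)=P\big[h(\beta^\top x+at,\beta^\top x)\,at\big].
\]
By Lemma~\ref{lem:score}, the integrand is nonnegative. It is at least $ca\min(a,1)$ when $|\beta^\top x|\le B$ and $|t|\ge1/2$. By Fact~\ref{fact:ball}, the expectation is at least $c_1a\min(a,1)$ for a constant $c_1>0$.

\textbf{Convergence.} Let $a_i$ be the error after $i$ steps. Projection does not increase the distance to $\beta^*$, and $\|G\|^2\le2K^2$. Therefore
\[
a_{i+1}^2\le a_i^2-2\eps^2a_i\big(c_1\min(a_i,1)-\tau\big)+2K^2\eps^4.
\]
Choose $\rho=C\tau\le1$ such that $c_1\rho\ge2\tau$ and $c_1\rho^2\ge(2K^2+1)\eps^2$. If $a_i\ge\rho$, then $a_{i+1}^2\le a_i^2-\eps^4$. If $a_i<\rho$, then $a_{i+1}\le\rho+2K\eps^2$. Since $a_0\le R$, the error falls below $\rho$ within $\lceil R^2/\eps^4\rceil$ steps. Afterwards it never exceeds $\rho+2K\eps^2$.
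\end{proof}

\subsection{The correction step}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
\textbf{Duality.} Discard the points of weight zero and use the inner product $P_w[gq]$. The objective $P_w|g|+\eps(P_wg^2)^{1/2}$ is a norm. Its dual unit ball is
\[
\{q:\|q\|_\infty\le1\}+\{q:P_wq^2\le\eps^2\}=\{q:P_w(|q|-1)_+^2\le\eps^2\}.
\]
For fixed $\Delta$, the minimum over $g$ in line 4 is the distance, in this norm, from $s_\Delta$ to the orthogonal complement of $\mathcal P_k$. By the Hahn--Banach theorem it equals
\[
J(\Delta)=\sup_{q\in\mathcal T}P_w[s_\Delta q].
\]
Put $\Delta^*=\beta^*-\beta_0$. Then $J(\hat\Delta)\le J(\Delta^*)+\eps$, and $\|\Delta^*\|^2\le C\eps$ by Lemma~\ref{lem:pilot}.

\textbf{Upper bound on $J(\Delta^*)$.} Fix $q\in\mathcal T$. Admissibility and Lemma~\ref{lem:score}(c) give $P_ws_{\Delta^*}^2\le C$. Since $|q-\clip(q)|=(|q|-1)_+$, Cauchy--Schwarz yields
\[
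|P_w[s_{\Delta^*}(q-\clip(q))]|\le C\eps.
\]
Write $\theta=\beta_0^\top x$ and $\theta^*=\beta^{*\top}x$. At every point $(x,y)$, corrupted or not, $s_{\Delta^*}=e_1+e_2$, where
\[
e_1=W\cdot\big(\psi(y,\theta)-h(\theta^*,\theta)\big),\qquad e_2=W\cdot\big(h(\theta^*,\theta)-\gamma(\theta)(\theta^*-\theta)\big).
\]
The window $W$ is a product of two halfspace indicators, so $e_1\clip(q)$ is a difference of two members of $\mathcal F_k$. Under $P$, its conditional mean given $x$ is zero. Hence $|P_w[e_1\clip(q)]|\le8\eps$ by~\eqref{eq:unif}. Lemma~\ref{lem:score}(c) gives $|e_2|\le3\kappa(\Delta^{*\top}x)^2$, so $P_w|e_2|\le6\kappa K^2\|\Delta^*\|^2\le C\eps$. Altogether, $J(\Delta^*)\le C\eps$.

Write $\hat\beta-\beta^*=\hat\Delta-\Delta^*=\lambda v$, with $\lambda\ge0$ and $v$ a unit vector. Let $t=v^\top x$ and $p(t)=(-1)^{(j-1)/2}T_j(t/r)$. Both $p(t)$ and $-p(t)$ belong to $\mathcal T$, so
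\begin{equation}\label{eq:main}
\lambda\,P_w[W\gamma(\theta)\,t\,p(t)]=P_w[(s_{\Delta^*}-s_{\hat\Delta})p(t)]\le J(\Delta^*)+J(\hat\Delta)\le C\eps.
\end{equation}

\textbf{Lower bound on the left-hand side.} For $|t|\le r$ we have $p(t)=\sin(j\arcsin(t/r))$. For $0\le t\le1/\omega$, the angle $j\arcsin(t/r)$ lies in $[\omega t,\pi/2]$. As $p$ is odd,
\[
t\,p(t)\ge\tfrac2\pi\omega t^2\qquad\text{for }|t|\le1/\omega.
\]
Also $\Pr(|t|\ge1/\omega)\le2K^4\omega^4$. The indicator of $\{W=1,\ 1/2\le|t|\le1/\omega\}$ is a sum of two members of $\mathcal F_k$. By Fact~\ref{fact:ball} and~\eqref{eq:unif}, this set has $P_w$-mass at least
\[
\frac1{8K^4}-2K^4\omega^4-8\eps\ge\frac1{16K^4},
\]
provided that $\omega_0$ is small. Since $\gamma(\theta)\ge c$ where $W=1$, the region $|t|\le1/\omega$ contributes at least $c\omega$ to $P_w[W\gamma(\theta)tp(t)]$.

In the remaining region, use $|p|\le1+(|p|-1)_+$ and Cauchy--Schwarz. Its contribution has absolute value at most
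\[
\sqrt\kappa\,(P_wt^2)^{1/2}\Big((2K^4\omega^4+8\eps)^{1/2}+\eps\Big)\le C\omega^2,
\]
because $\eps\le\omega^4$. For $\omega_0$ small, the total is at least $c\omega-C\omega^2\ge c\omega/2$. Now~\eqref{eq:main} gives $\lambda\le C\eps/\omega$.
\end{proof}

\begin{remark}
One may instead minimize $J$ by exhaustive search, with $\mathcal T$ replaced by $\{\clip(\omega_0v^\top x):\|v\|=1\}$. The same proof, with $p(t)=\clip(\omega_0t)$, then needs only $\mathcal E_1$ and admissible weights. So $O(d_\delta/\eps^2)$ samples suffice statistically for error $O(\eps)$ in both models, and the barriers in Theorems~\ref{thm:label-lb}(b) and~\ref{thm:sample-lb} are computational.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:cheb}]
We have $|T_j(z)|\le1$ for $|z|\le1$, and $|T_j(z)|\le(2|z|)^j$ otherwise. Hence
\begin{equation}\label{eq:growth}
(|T_j(t/r)|-1)_+^2\le f(t^2),\qquad\text{where }f(z)=(4z/r^2)^j\,\mathbf 1\{z>r^2\}.
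\end{equation}
By (E2), the $\ell$th largest value of $(v^\top x_i)^2$ is at most $\max(a_\ell,a'_\ell)$, where $a_\ell=2C_1\log(en/\ell)$ and $a'_\ell=2C_1d_\delta/\ell$. Since $r^2\ge32C_1L^2\ge32C_1j$, for $z\ge0$ we have
\[
(4z/r^2)^j\le e^{4jz/r^2}\le e^{z/(8C_1)},\qquad\mathbf 1\{z>r^2\}\le e^{(z-r^2)/(8C_1)}\le\eps^4e^{z/(8C_1)}.
\]
Thus $f(a_\ell)\le\eps^4\sqrt{en/\ell}$. Also $f(a'_\ell)\le(d_\delta/\ell)^j$. As $f$ is nondecreasing,
\[
P_nf\big((v^\top x)^2\big)\le\frac1n\sum_{\ell=1}^n\big(f(a_\ell)+f(a'_\ell)\big)\le4\eps^4+\frac{2d_\delta^{\,j}}n\le\eps^2.\qedhere
\]
\end{proof}

\subsection{Lower bounds}\label{app:lb}

In the lower bound proofs, $Z\sim N(0,1)$ has law $\phi$, and $\|f\|_p=(\E|f(Z)|^p)^{1/p}$. We write $\Pi_k$ for the univariate polynomials of degree at most $k$, and $|\mu|$ for the total variation norm of a signed measure. For $q\in\Pi_k$, put $\bar q(z)=\E q(Z+z)$. Then $\bar q\in\Pi_k$ and $\bar q'(0)=\E[Zq(Z)]$. Let $\xi=y-b'(0)$, so that $\E_0\xi=0$ and $\E_0\xi^2\le\kappa$. Let $A_0=N(0,I)\otimes Q_0$, the clean law for $\beta^*=0$ and Gaussian design.

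If $D$ is a law on $\R$ with second moment one, then Lemma~\ref{lem:score}(b) gives
\begin{equation}\label{eq:lin}
\big|D(dt)Q_{\lambda t}(dy)-(1+\lambda t\xi)D(dt)Q_0(dy)\big|\le3\kappa\lambda^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:label-lb}]
(a) Let $\|\beta^*\|=\lambda=c\eps$. By~\eqref{eq:lin}, the clean law differs from $A_0$ by at most $\sqrt\kappa\lambda+3\kappa\lambda^2\le\eps$ in total variation norm. So $A_0$ is a label corruption of it, and the adversary can simulate $A_0$ except with probability $e^{-2}<1/3$. No estimator can then have error below $\lambda/2$ with probability $2/3$ at both $0$ and $\beta^*$.

(b) \textbf{A function close to $t$ with vanishing moments.} By Fact~\ref{fact:poly}, $|q'(0)|\le(5k/L)\max_{|z|\le L/5}|q(z)|$ for $q\in\Pi_k$. The Hahn--Banach and Riesz theorems give a signed measure $\mu$ on $[-L/5,L/5]$ with $|\mu|\le5k/L\le5$ and $\int q\,d\mu=q'(0)$ on $\Pi_k$. Let $g(t)=\int e^{tz-z^2/2}\mu(dz)$. For $q\in\Pi_k$,
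\[
\E[g(Z)q(Z)]=\int\bar q\,d\mu=\bar q'(0)=\E[Zq(Z)].
\]
So $t-g(t)$ is orthogonal to $\Pi_k$. The function $t\mapsto e^{tz-z^2/2}$ has $1$-norm $1$ and $4$-norm $e^{3z^2/2}$. Hence $\|g\|_1\le5k/L$ and $\|t-g\|_4^2\le49e^{3L^2/25}=49\eps^{-0.12}$. Lemma~\ref{lem:bounded}(b), applied to $t-g$, gives a function $a$ with
\[
a\perp\Pi_k,\qquad\|a\|_\infty\le2\eps^{-1/4},\qquad\|a-t\|_1\le6k/L.
\]

\textbf{The corruption.} Let $\tilde\xi$ be $\xi\mathbf 1\{|\xi|\le L\}$ minus its $Q_0$-mean. Then $|\tilde\xi|\le2L$, $\E_0\tilde\xi^2\le\kappa$ and $\E_0|\xi-\tilde\xi|\le2\kappa/L$. Put $\lambda=c\eps L/k$ and $f(t,y)=\lambda a(t)\tilde\xi(y)$. Since $|f|\le1$ and $\E_0\tilde\xi=0$, the measure $A_v=(1+f(v^\top x,y))A_0$ is a probability law with $x$-marginal $N(0,I)$, for each unit $v$. By~\eqref{eq:lin}, it differs from the clean law with $\beta^*=\lambda v$ by at most
\[
3\kappa\lambda^2+\lambda\big(\E_0|\xi-\tilde\xi|+\sqrt\kappa\,\|a-t\|_1\big)\le C\lambda k/L\le\eps
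\]
in total variation norm, if $c$ is small. So $A_v$ is a label corruption of that law, and Lemma~\ref{lem:sq} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trim}]
The algorithm first deletes the $\eps n$ labels of largest magnitude. At its output $\hat\beta$, it deletes the $\eps n$ remaining points of largest residual. It stops because refitting on the retained set $S$ lowers $\frac1{2n}\sum_S(\tilde y_i-\beta x_i)^2$ by less than $\eps^2$.

Let $\beta^*=0$. Let $x$ be symmetric, with $|x|=L$ with probability $\eps/2$ and $|x|=a$ otherwise, where $a\in[1/2,1]$ makes the variance one. Then $\E e^{x^2/4}\le2$. The adversary sets $\tilde y_i=x_i/2$ whenever $|x_i|=L$. Since $\Pr(|Z|>L)\ge4\eps$, the following hold with probability tending to one:
\begin{itemize}
\item between $\eps n/4$ and $\eps n$ points are corrupted, and $P_nx^2\le2$;
\item more than $2\eps n$ uncorrupted points have $|y_i|>L$;
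\item over the uncorrupted points, $|\sum x_iy_i|\le\eps n$, and any $2\eps n$ of the $|y_i|$ sum to at most $C\eps Ln$.
\end{itemize}
We may assume $|\hat\beta|\le1/10$. Corrupted points then have labels and residuals of magnitude at most $0.6L$, so neither deletion removes any of them. Hence $\frac1n\sum_Sx_i\tilde y_i\ge\eps L^2/8-C\eps L$, while $\frac1n\sum_Sx_i^2\in[1/8,2]$. The least squares fit on $S$ is therefore at least $\eps L^2/20$. The stopping rule puts $\hat\beta$ within $4\eps$ of this fit, so $\hat\beta\ge\eps L^2/25$.
\end{proof}

\section{Handling the Sample Corruption Model}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Let $w^*$ be the indicator of the complement of $E$. It is admissible when (E3) holds.

(a) Write $k=k^*$. Minimality gives $k^k\le e^2k^2(k-2)^{k-2}\le e^2k^2\eps^{-2}$. Hence $(Ck)^{2k}\le\eps^{-5}$ for any fixed $C$ and small $\eps$, and so $n\ge(Cdk)^{2k}$. In particular, $\mathcal E_k$ holds with probability $0.995$.

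Let $M=P[x^{\otimes k}(x^{\otimes k})^\top]$, and let $M_n$ be its counterpart under $P_n$. Then
\[
\E\|M_n-M\|_F^2\le\frac{\E\|x\|^{4k}}n\le\frac{(2K^2dk)^{2k}}n\le0.005.
\]
So with probability $0.99$, both $\mathcal E_k$ and $\|M_n-M\|\le1$ hold. Each of the following polynomials in $v$ is then a sum of squares:
\begin{align*}
&(C_0K^2k)^k\|v\|^{2k}-P(v^\top x)^{2k}&&\text{by Fact~\ref{fact:sos}},\\
&\|v\|^{2k}+P(v^\top x)^{2k}-P_n(v^\top x)^{2k}&&\text{since }I+M-M_n\succeq0,\\
&P_n(v^\top x)^{2k}-P_{w^*}(v^\top x)^{2k}&&\text{since it equals }\tfrac1n\textstyle\sum_{i\in E}(v^\top x_i)^{2k}.
\end{align*}
Adding them shows that $w^*$ is feasible in line 3, with at least $\|v\|^{2k}$ to spare.

Let $w$ be the solution found. Put $\omega=\min(\omega_0,(12C_0K^2)^{-1/2})$ and $r=k/\omega$. By~\eqref{eq:growth}, for every unit $v$,
\[
P_w(|T_k(v^\top x/r)|-1)_+^2\le\Big(\frac4{r^2}\Big)^k(3C_0K^2k)^k\le k^{-k}\le\eps^2.
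\]
Lemma~\ref{lem:refine}, with $j=k$, gives error at most $C\eps$.

(b) Work on $\mathcal E_1$. By (E3), $P_{w^*}[xx^\top]\preceq(1+\eps)I$, so line 2 is feasible. Let $w$ be its solution. The numbers $1-w_iw_i^*$ lie in $[0,1]$ and sum to at most $2\eps n$. By (E3) and~\eqref{eq:res}, for every unit $v$,
\[
\frac1n\sum_{i\notin E}w_i(v^\top x_i)^2\ge1-\eps-C\eps L^2.
\]
Subtracting this from $P_w(v^\top x)^2\le1+2\eps$ gives $\Lambda\le C\eps L^2$. Lemma~\ref{lem:pilot} completes the proof.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:sample-lb}]
We use the notation of Appendix~\ref{app:lb}. Let $\eta=c\eps$, $\lambda=\eta L$ and $r=2Lk^8$, and let $U$ be the uniform law on $[-r,r]$. Since $k\le L^2/(40\log L)$,
\begin{equation}\label{eq:k}
(3(1+r))^k\le(9L^{17})^k\le\eps^{-0.45}.
\end{equation}

\textbf{1. Outliers that cancel the signal.} For $u\in\R$, let $\mu_u$ be the measure on the two points $\pm L/\sqrt{1+u^2}$ with mass $\eta(1+u^2)$ and first moment $-\lambda u$. It is nonnegative, because $|\lambda u|\le\eta L\sqrt{1+u^2}$. Its second moment is $\eta L^2$ for every $u$, and its third absolute moment is at most $\eta L^3$. Therefore the functional
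\[
\mathcal L_u(q)=\lambda uq'(0)+\int(q-q(0))\,d(\mu_u-\mu_0)
\]
vanishes on $\Pi_2$. For $q\in\Pi_k$, Taylor's theorem and Fact~\ref{fact:poly} give
\[
|\mathcal L_u(q)|\le\frac{\eta L^3}3\max_{[-r,r]}|q'''|\le\frac{\eta L^3}3\Big(\frac{k^2}r\Big)^3(k+1)^2\int|q|\,dU\le\frac{\eta L^2}{r^2}\int|q|\,dU.
\]
By Hahn--Banach, there is a function $g_u$ with $|g_u|\le1$ and $\mathcal L_u(q)=-\eta(L/r)^2\int qg_u\,dU$ on $\Pi_k$. Taking $q=1$ shows that $\int g_u\,dU=0$. We choose $g_0=0$. The measure
\[
\nu_u=\mu_u+\eta(L/r)^2(1+g_u)U
\]
is nonnegative, has mass at most $\eta(2+u^2)$, and satisfies
\begin{equation}\label{eq:cancel}
\lambda uq'(0)+\int(q-q(0))\,d\nu_u=\int(q-q(0))\,d\nu_0\qquad\text{for all }q\in\Pi_k.
\end{equation}
The right-hand side does not depend on $u$.

\textbf{2. A design that absorbs the remainder.} If $q\in\Pi_k$ has orthonormal Hermite coefficients $\hat q_j$, then $\bar q(z)=\sum_j\hat q_jz^j/\sqrt{j!}$. So $|\bar q(z)-\bar q(0)|\le(1+r)^k\|q\|_2$ on $[-r,r]$. By Lemma~\ref{lem:bounded}(a) and~\eqref{eq:k}, there is a function $F$ with $\|F\|_\infty\le2\eta\eps^{-0.45}\le\sqrt\eps$ and
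\begin{equation}\label{eq:F}
\E[F(Z)q(Z)]=\int(\bar q-\bar q(0))\,d\nu_0\qquad\text{for all }q\in\Pi_k.
\end{equation}
In particular, $\E F(Z)=\E[ZF(Z)]=0$ and $\E[Z^2F(Z)]=\frac43\eta L^2$. Put $z_0=(1+\frac43L^2)^{1/2}$ and
\[
D=(1-\eta-F)\phi+\tfrac\eta2(\delta_{z_0}+\delta_{-z_0}),
\]
where $\delta_z$ is the point mass at $z$. This is a probability law with mean zero and variance one, and
\[
\int e^{t^2/4}D(dt)\le(1+\sqrt\eps)\sqrt2+e^{1/4}\eps^{2/3}\le2.
\]
For a unit $v$, let $x=tv+x^\perp$, where $t\sim D$ and $x^\perp$ is an independent standard Gaussian on $v^\perp$. This design has mean zero and $\Sigma=I$. By the triangle inequality for the sub-Gaussian Orlicz norm, it is sub-Gaussian with constant $2\sqrt2\le K$. Take $\beta^*=\lambda v$.

\textbf{3. The observed law.} Lemma~\ref{lem:bounded}(b), applied to the identity function, gives a function $a$ with $\|a\|_\infty\le2\eps^{-1/4}$, $\|a-t\|_1\le1/L$, and $\E[a(Z)q(Z)]=\bar q'(0)$ on $\Pi_k$. For $|u|\le L$, define
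\[
M_u=(1-|\nu_u|-F+\lambda ua)\,\phi+\nu_u*\phi.
\]
This measure is nonnegative, since $|\nu_u|$, $\|F\|_\infty$ and $\|\lambda ua\|_\infty$ tend to zero with $\eps$, uniformly in $u$. By~\eqref{eq:cancel}, applied to $\bar q$, and by~\eqref{eq:F},
\[
\int q\,dM_u=\bar q(0)+\lambda u\bar q'(0)+\int(\bar q-\bar q(0))\,d\nu_u-\E[F(Z)q(Z)]=\E q(Z)\qquad(q\in\Pi_k).
\]
So $M_u$ is a probability law whose first $k$ moments are Gaussian.

By truncating and rounding $\xi$, choose a finitely valued function $u(y)$ with $|u|\le\min(|\xi|,L)$ and $\E_0|\xi-u|\le2\kappa/L$. Let $f(t,y)=\frac{dM_{u(y)}}{d\phi}(t)-1$. Then $f(\cdot,y)\perp\Pi_k$. Since $\nu_u$ is supported in $[-r,r]$, we also have $\|f(\cdot,y)\|_2\le1+e^{r^2/2}$, a bound independent of $d$. Let $A_v=(1+f(v^\top x,y))A_0$.

\textbf{4. The corruption budget.} Under both $A_v$ and the clean law, $x^\perp$ is standard Gaussian and independent of $(t,y)$. So it suffices to compare the laws of $(t,y)$. For fixed $y$,
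\[
(1+\lambda t\xi)D-M_u=\big[D-(1-F)\phi\big]+\big[|\nu_u|\phi-\nu_u*\phi\big]+\lambda\big[\xi tD-ua\phi\big].
\]
The first two brackets have norms at most $2\eta$ and $2\eta(2+\xi^2)$. We have $|t(D-\phi)|\le\eta+\sqrt\eps+\eta z_0\le1/L$. So the third bracket has norm at most
\[
|\xi|\,|t(D-\phi)|+|\xi-u|\,\E|Z|+|u|\,\|t-a\|_1\le2|\xi|/L+|\xi-u|.
\]
Average over $y\sim Q_0$ and use~\eqref{eq:lin}. The two laws differ by at most $C(\eta+\lambda/L+\lambda^2)\le\eps$ in total variation norm, if $c$ is small. So $A_v$ is a sample corruption of the clean law, and Lemma~\ref{lem:sq} applies.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Properties of the rank score]\label{lem:score}
In a $(1,\kappa)$-regular model, the following hold.
\begin{enumerate}
\item[(a)] Both $\psi(y,\theta)$ and $h(\theta',\theta)$ lie in $[-1,1]$ and are nonincreasing in $\theta$. Moreover, $h$ is nondecreasing in $\theta'$, and $h(\theta,\theta)=0$.
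\item[(b)] For $|\theta|\le B$, $u\in\R$ and $|f|\le1$,
\[
\big|\E_{\theta+u}f-\E_\theta f-u\,\E_\theta[(y-b'(\theta))f]\big|\le3\kappa u^2.
\]
\item[(c)] For $|\theta|\le B$ and $u\in\R$, we have $c\le\gamma(\theta)\le\sqrt\kappa$,
\[
|h(\theta+u,\theta)-\gamma(\theta)u|\le3\kappa u^2,\qquad\text{and}\qquad|h(\theta+u,\theta)|\ge c\min(|u|,1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For bounded $f$, the first two derivatives of $\theta\mapsto\E_\theta f$ are $\mathrm{Cov}_\theta(f,y)$ and $\E_\theta[f\cdot((y-b')^2-b'')]$. The first is nonnegative when $f$ is nondecreasing. Together with the antisymmetry of the sign, this proves (a).

For (b) with $|u|\le1$, apply Taylor's theorem; the second derivative is at most $2\kappa$ in absolute value. For $|u|>1$, the left-hand side is at most $2+\sqrt\kappa|u|\le3\kappa u^2$.

For (c), let $\zeta=Y-b'(\theta)$. Symmetrizing in $Y$ and $Y'$ gives $\E[\zeta\sign(Y-Y')]=\gamma(\theta)$. Hence $\gamma(\theta)\le\sqrt\kappa$, and the expansion of $h$ is (b) with $f=\psi(\cdot,\theta)$. For $s=\pm\kappa^{-1/2}$,
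\[
\E e^{s\zeta}=\exp\big(b(\theta+s)-b(\theta)-sb'(\theta)\big)\le e^{1/2}.
\]
Since $z^4\le24\cosh z$, this gives $\E\zeta^4\le40\kappa^2$. By Jensen's and H\"older's inequalities,
\[
2\gamma(\theta)\ge\E|\zeta|\ge(\E\zeta^2)^{3/2}(\E\zeta^4)^{-1/2}\ge c.
\]
Finally, the expansion gives $|h(\theta+u,\theta)|\ge\gamma(\theta)|u|/2$ for $|u|\le\gamma(\theta)/(6\kappa)$. Monotonicity handles larger $|u|$.
\end{proof}

\begin{fact}\label{fact:ball}
For $\|\beta\|\le R$ and unit $v$, $\Pr(|\beta^\top x|\le B,\ |v^\top x|\ge1/2)\ge1/(8K^4)$.
\end{fact}

\begin{proof}
The Paley--Zygmund inequality gives $\Pr(|v^\top x|\ge1/2)\ge9/(32K^4)$. Markov's inequality gives $\Pr(|\beta^\top x|>B)\le2K^4R^4/B^4=1/(8K^4)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
We show that each part fails with probability at most $\delta/3$.

(E1) We use two standard results~\cite[Theorems 2.6.7 and 2.14.1]{VW96}. A class of $[-1,1]$-valued functions whose subgraphs have VC dimension $O(N)$ has $L^2$ covering numbers at most $(C/\alpha)^{CN}$ at scale $\alpha\le1$, under every probability measure. A class bounded by $1$ with such covering numbers satisfies $\E\sup|P_nf-Pf|\le C\sqrt{N/n}$.

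Let $N=\binom{d+k}k$. Each of the four types of factor has the form $F(x,y,q(x))$, where $q$ ranges over a subset of $\mathcal P_k$, and $F$ is fixed and monotone in its last argument by Lemma~\ref{lem:score}(a). For fixed $(x,y,a)$, whether $F(x,y,q(x))>a$ is thus decided by the sign of one affine function of $q$. Any $\ell\ge N$ affine functions on $\R^N$ have at most $(C\ell/N)^N$ sign patterns, so the subgraphs have VC dimension $O(N)$. Covering each factor at scale $\alpha/4$ covers the products at scale $\alpha$. Hence $\E\sup_{\mathcal F_k}|P_nf-Pf|\le C\sqrt{N/n}$, and the bounded differences inequality gives (E1).

(E2) Take a $1/4$-net of the sphere of size at most $9^d$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. For fixed $v$ and $|I|=\ell$, Markov's inequality gives $\Pr(\sum_I(v^\top x_i)^2>K^2z)\le2^\ell e^{-z}$. Take $z=\ell\log(4en/\ell)+d\log9+\log(3/\delta)$. Now sum over the net, over the at most $(en/\ell)^\ell$ sets $I$, and over $\ell$.

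(E3) For fixed $v$, Bernstein's inequality for sub-exponential variables gives $\Pr(|(P_n-P)(v^\top x)^2|>\eps/2)\le2e^{-cn\eps^2}$. Sum over the same net.
\end{proof}

\begin{fact}[{\cite[Theorem 1.6]{DHPT24}}]\label{fact:sos}
There is an absolute constant $C_0\ge1$ such that, for every sub-Gaussian design and every integer $k\ge1$, the polynomial $(C_0K^2k)^k\|v\|^{2k}-\E(v^\top x)^{2k}$ is a sum of squares in $v$.
\end{fact}

The cited theorem is stated for centered moments. We apply it to $x$ multiplied by an independent random sign, which is centered and has the same even moments.

\begin{fact}[Polynomial inequalities]\label{fact:poly}
Let $q\in\Pi_k$ and $M=\max_{[-r,r]}|q|$. Then
\[
|q'(0)|\le\frac{kM}r,\qquad\max_{[-r,r]}|q'|\le\frac{k^2M}r,\qquad M\le\frac{(k+1)^2}{2r}\int_{-r}^r|q(z)|\,dz.
\]
\end{fact}

The first two are the inequalities of Bernstein and Markov~\cite{BE95}. The third follows by expanding $q$ in Legendre polynomials, which are bounded by $1$, and using $\sum_{j=0}^k(2j+1)=(k+1)^2$.

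\begin{lemma}[Bounded functions with prescribed moments]\label{lem:bounded}\leavevmode
\begin{enumerate}
\item[(a)] Let $\mathcal L$ be linear on $\Pi_k$, with $|\mathcal L(q)|\le\alpha\|q\|_2$. Then $\mathcal L(q)=\E[F(Z)q(Z)]$ on $\Pi_k$ for some $F$ with $\|F\|_\infty\le3^k\alpha$.
\item[(b)] Suppose that $3^k\le\eps^{-0.1}$ and $\|f\|_4^2\le49\eps^{-0.12}$. Then there is a function $a$ with $a-f\perp\Pi_k$, $\|a\|_\infty\le2\eps^{-1/4}$ and $\|a-f\|_1\le1/L$.
\end{enumerate}
\end{lemma}

The condition on $k$ holds in both of our applications, since there $k=o(\log(1/\eps))$.

\begin{proof}
(a) Gaussian hypercontractivity~\cite[Chapter 5]{Jan97} gives $\|q\|_4\le3^{k/2}\|q\|_2$ on $\Pi_k$. With $\|q\|_2\le\|q\|_1^{1/3}\|q\|_4^{2/3}$, this yields $\|q\|_2\le3^k\|q\|_1$. Extend $\mathcal L$ to $L^1(\phi)$ by Hahn--Banach.

(b) Let $f_1=f\mathbf 1\{|f|>\eps^{-1/4}\}$. Then $\|f_1\|_2\le\eps^{1/4}\|f\|_4^2\le49\eps^{0.13}$. By (a), there is $F$ with $F-f_1\perp\Pi_k$ and $\|F\|_\infty\le49\eps^{0.03}$. For small $\eps$, the function $a=f-f_1+F$ has the stated properties.
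\end{proof}

The last lemma is the standard hidden-direction argument of~\cite{FGR17,DKS17,DKS19}. We include its proof.

\begin{lemma}[Moment matching implies SQ hardness]\label{lem:sq}
Suppose that $f(\cdot,y)\perp\Pi_k$ and $\|f(\cdot,y)\|_2^2\le V$ for every $y$. Suppose also that, for each unit $v$, the law $A_v=(1+f(v^\top x,y))A_0$ is a permitted input with $\beta^*=\lambda v$. If $d\ge d_0(k,V)$, then no SQ algorithm with at most $2^{d^{1/3}}$ queries of tolerance $\tau=d^{-k/8}$ has error below $\lambda/2$ with probability $2/3$ on $A_0$ and on every $A_v$.
\end{lemma}

\begin{proof}
Two independent uniform unit vectors satisfy $|v^\top v'|>d^{-1/4}$ with probability at most $2e^{-\sqrt d/2}$. So there is a set $\mathcal V$ of $\lfloor e^{\sqrt d/4}\rfloor$ unit vectors whose pairwise inner products are at most $d^{-1/4}$ in absolute value. Let $f_v=f(v^\top x,y)$. Expanding $f(\cdot,y)$ in Hermite polynomials gives, for distinct $v,v'\in\mathcal V$,
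\[
|\E_{A_0}f_vf_{v'}|=\Big|\E_0\sum_{j>k}\hat f_j(y)^2(v^\top v')^j\Big|\le Vd^{-(k+1)/4}\le\tau^2/2,
\]
once $d\ge(2V)^4$. Fix a query $\varphi$. Let $S$ be the set of $v\in\mathcal V$ with $|\E_{A_v}\varphi-\E_{A_0}\varphi|=|\E_{A_0}\varphi f_v|>\tau$. With suitable signs, Cauchy--Schwarz gives
\[
|S|^2\tau^2\le\E_{A_0}\Big(\sum_{v\in S}\pm f_v\Big)^2\le|S|V+|S|^2\tau^2/2.
\]
Hence $|S|\le2Vd^{k/4}$.

Draw $v$ uniformly from $\mathcal V$, and let the oracle for $A_v$ answer $\E_{A_0}\varphi$ whenever this answer is allowed. For large $d$, the resulting run differs from the run on $A_0$ with exact answers with probability at most $2^{d^{1/3}}\cdot2Vd^{k/4}/|\mathcal V|\le0.1$. If the algorithm succeeds on $A_0$, its output there has norm below $\lambda/2$ with probability at least $2/3$. For some $v$, its error on $A_v$ then exceeds $\lambda/2$ with probability at least $2/3-0.1>1/3$.
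\end{proof}

\end{document}
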